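# How Small Can a Domain Be? Sharp Thresholds for Testing Rank Constraints from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank constraints on cross-covariance matrices reveal latent causal structure, and they hold within each domain even when causal mechanisms vary across domains. Existing tests of these constraints, however, are justified only when every domain is large. We determine how small the domains can be when there are many of them and their parameters are unrelated. The null hypothesis is that the rank is at most $k\ge1$ in every domain. The alternative is that the $(k+1)$-th singular value is at least a small $\rho$ in every domain.

For Gaussian data, **three** samples per domain are necessary and sufficient for every $k$, although no sample covariance then has rank above two. The required number of domains is polynomial in $1/\rho$ if and only if each domain has at least **$2k+3$** samples. Without Gaussianity, no number of domains suffices until each has **$2k+4$** samples. From these last two thresholds on, the optimal number of domains of size $N$ has order $\max\{1,(N\rho^2)^{-2(k+1)}\}$. The results carry over to rank-based causal discovery.

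## 1. Introduction and Related Work

In a linear causal model, the generic rank of a cross-covariance matrix equals the size of a smallest t-separator (Sullivant et al., 2010). Vanishing partial correlations and tetrads are special cases, so rank tests underlie PC, FOFC and RLCD (Spirtes et al., 2000; Kummerfeld & Ramsey, 2016; Dong et al., 2024).

Dong et al. (2026) extend this connection to nonstationary partially observed linear causal models (POLCMs). Pooling the domains destroys rank constraints, but conditioning on the domain preserves them. To use all the data, they sum canonical-correlation statistics over domains, with one test for Gaussian data and one for general data. Their motivating example has 100 domains of about ten samples each. Both tests, however, are calibrated by letting each domain grow.

The example raises a question that precedes any choice of test: *can many small domains reveal a rank that none of them reveals alone?* Every new domain brings its own mean, covariance and null directions. Moreover, $N$ samples give a sample covariance of rank at most $N-1$, which suggests that $N$ must grow with the rank. This turns out to be true for general data and false for Gaussian data. Our contributions are as follows.

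- We give a Gaussian test that uses three samples per domain for any rank (Theorems 2 and 3). Two samples do not suffice (Theorem 1).
- We find the exact domain size at which Gaussian testing has polynomial cost, and the exact size at which non-Gaussian testing becomes possible (Theorems 4–6).
- Above these thresholds, we determine the optimal number of domains up to constants (Theorem 6).
- We derive the consequences for structure identification (Corollary 7 and Proposition 8).

*Table 1. Number of domains needed to test rank $\le k$, for $k\ge1$ and small $\rho$. Here $R=\max\{1,(N\rho^2)^{-2(k+1)}\}$.*

| Samples per domain | Gaussian | Bounded fourth moments |
|---|---|---|
| $N\le2$ | $\infty$ | $\infty$ |
| $3\le N\le 2k+2$ | $\exp(\rho^{-\Theta(1)})$ | $\infty$ |
| $N=2k+3$ | $\Theta(R)$ | $\infty$ |
| $N\ge 2k+4$ | $\Theta(R)$ | $\Theta(R)$ |

## 2. Preliminaries

### 2.1. Problem Setting

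A nonstationary POLCM on a DAG $\mathcal G$ generates observed and latent variables by
$$V_i=\sum_{V_j\in Pa(V_i)}h_{j,i}(T,\delta_{j,i})V_j+g_i(T,\epsilon_i),$$
where $T$ is the domain index and all $\delta_{j,i},\epsilon_i$ are independent. Let $\mathbf A\in\mathbb R^p$ and $\mathbf B\in\mathbb R^q$ be vectors of observed variables, and put $C_t=\operatorname{Cov}(\mathbf A,\mathbf B\mid T=t)$. Under rank faithfulness, every $C_t$ has rank equal to the size of a smallest t-separator of $\mathbf A$ and $\mathbf B$ (Dong et al., 2026, Corollary 3).

We observe $D$ independent domains. Domain $t$ supplies $N$ i.i.d. samples of $(\mathbf A,\mathbf B)$ from a law $P_t$, and no relation among the $P_t$ is assumed. We consider two classes of laws, both with arbitrary mean and with covariance $\Sigma\preceq I$:

- $\mathcal N$ consists of the Gaussian laws.
- $\mathcal M\supset\mathcal N$ consists of the laws whose projections on unit vectors have fourth central moment at most 3.

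**Definition 1** (Domain complexity). Let $0\le k<\min(p,q)$ and $\mathcal P\in\{\mathcal N,\mathcal M\}$. Consider
$$\mathcal H_0:\ \operatorname{rank}C_t\le k\ \text{ for all }t,\qquad \mathcal H_1:\ \sigma_{k+1}(C_t)\ge\rho\ \text{ for all }t.$$
The domain complexity $D_{\mathcal P}(N,\rho)$ is the least $D$ for which some test has both error probabilities at most $1/4$, uniformly over $P_1,\dots,P_D\in\mathcal P$. It is $\infty$ if there is no such $D$.

The alternative expresses rank faithfulness with a margin. The domain complexity is nonincreasing in $N$, since samples can be discarded.

### 2.2. Notations and Paper Organization

We write $m=k+1$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Positive constants $c,c',\dots$ depend only on $p$ and $q$ and may change from line to line. All bounds are for $0<\rho\le\rho_0$, where $\rho_0$ is such a constant.

Section 3 states the testing results, and Section 4 applies them to causal discovery. Proofs are in Appendix A.

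## 3. Rank Tests from Many Small Domains

### 3.1. Two Samples Are Not Enough

When the mean is unknown, two Gaussian samples amount to one centered sample. One centered sample can conceal the rank exactly.

**Example 1.** Let $p=q=2$ and $\Sigma_i=\frac12I+\frac18H_i$, where
$$H_0=\begin{pmatrix}1&0&1&1\\0&-1&1&1\\1&1&1&0\\1&1&0&-1\end{pmatrix},\qquad H_1=\begin{pmatrix}1&0&\sqrt2&0\\0&-1&0&\sqrt2\\\sqrt2&0&1&0\\0&\sqrt2&0&-1\end{pmatrix}.$$
The cross-covariances have ranks one and two. Yet for both matrices
$$\det\big(H_i+\operatorname{diag}(x,x,y,y)\big)=(x^2-1)(y^2-1)-4xy.\tag{1}$$
It follows that $(\|\mathbf A\|,\|\mathbf B\|)$ has the same law in both models. If each domain rotates $\mathbf A$ and $\mathbf B$ at random, these lengths are all that one centered sample reveals.

**Theorem 1** (Impossibility with Two Samples). *If $k\ge1$, then $D_{\mathcal N}(2,\rho)=\infty$.*

### 3.2. Three Gaussian Samples Suffice for Every Rank

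Let $\omega=e^{2\pi i/3}$. From three samples of one domain, form
$$Z=\frac{\mathbf A_1+\omega\mathbf A_2+\omega^2\mathbf A_3}{\sqrt3},\qquad Y=\frac{\mathbf B_1+\bar\omega\mathbf B_2+\bar\omega^2\mathbf B_3}{\sqrt3},\qquad \zeta=(Z^\top Z)(Y^\top Y).$$
The transposes do not conjugate.

**Theorem 2** (Three-Sample Identity). *For a Gaussian domain with cross-covariance $C$, write*
$$G(x)=\det(I+xC^\top C)^{-1/2}=\sum_{j\ge0}a_jx^j$$
*near $x=0$. Then $\hat a_j=\operatorname{Re}\,[(-\zeta/4)^j]/(j!)^2$ is unbiased for $a_j$, for every $j$.*

The mean and the covariances within $\mathbf A$ and within $\mathbf B$ drop out of the expectation. The rank remains, because $G(x)$ decays like $x^{-\operatorname{rank}(C)/2}$. To combine unrelated domains, we use
$$\Psi(x)=-2xG'(x)-kG(x)=G(x)\Big(\sum_i\frac{x\sigma_i^2}{1+x\sigma_i^2}-k\Big).\tag{2}$$
At $x_0=(2k+1)/\rho^2$, this is nonpositive in every null domain and positive in every alternative domain. The test estimates the average of $\Psi(x_0)$ over domains by analytic continuation of the series in Theorem 2.

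**Theorem 3** (Three-Sample Rank Test). *For every $k$,*
$$D_{\mathcal N}(3,\rho)\le\exp\big(c\,\rho^{-1}\log(1/\rho)\big).$$

### 3.3. The Cost of Very Small Domains

No test achieves polynomial cost until the domains are larger.

**Theorem 4** (Gaussian Domains below $2k+3$). *If $N\le2k+2$, then $D_{\mathcal N}(N,\rho)\ge\exp(\rho^{-c})$.*

Without Gaussianity, the obstruction is exact and persists for one more sample.

**Theorem 5** (General Domains below $2k+4$). *If $N\le2k+3$, then $D_{\mathcal M}(N,\rho)=\infty$.*

The factor two has a simple source. An $m\times m$ minor can be estimated without bias from $m+1$ samples, but its sign may vary across domains and cancel in an average. Any nonnegative polynomial that vanishes on singular matrices is divisible by the *square* of the determinant.

With ten samples per domain, as in the example of Dong et al. (2026), general data therefore allow tests of rank at most three. For $k\ge4$ and a small margin, no number of domains suffices.

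### 3.4. The Optimal Number of Domains

Above the thresholds, each domain supplies two independent unbiased estimates $U_t,U_t'$ of the vector of $m\times m$ minors of $C_t$. We reject for large values of
$$\Lambda=\sum_t w_t\langle U_t,U'_t\rangle.\tag{3}$$
The weights $w_t$, defined in Section A.6, put the domains on a common scale.

**Theorem 6** (Optimal Domain Complexity). *Let $N\ge2k+3$ if $\mathcal P=\mathcal N$, and $N\ge2k+4$ if $\mathcal P=\mathcal M$. Then, uniformly in $N$ and $\rho$,*
$$D_{\mathcal P}(N,\rho)\asymp\max\{1,(N\rho^2)^{-2(k+1)}\}.$$
*The test based on (3) attains this order without knowing $\rho$.*

The smallest detectable singular value thus has order $N^{-1/2}D^{-1/(4k+4)}$. For a tetrad, halving it takes four times as many samples per domain, or 256 times as many domains.

## 4. Latent Variable Causal Discovery from Small Domains

The tests can answer the rank queries of any constraint-based algorithm, as in Phase 1 of LCD-NOD (Dong et al., 2026). In the next statement, constants depend on the number of observed variables.

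**Corollary 7** (Structure Identification). *Let the observed laws of a nonstationary POLCM lie in $\mathcal P$. Suppose that, in every domain, each cross-covariance has the rank prescribed by t-separation and its nonzero singular values are at least $\rho$. Then an algorithm that uses only rank queries can be run so that it returns its oracle output with probability at least $1-\alpha$, in either of these cases:*

1. *$\mathcal P=\mathcal N$, $N\ge3$ and $D\ge\exp(c\rho^{-1}\log(1/\rho))\log(2/\alpha)$.*
2. *The oracle run tests ranks up to $k$, $N$ is as in Theorem 6, and $D\ge c\max\{1,(N\rho^2)^{-2(k+1)}\}\log(2/\alpha)$.*

The lower bounds also apply to causal graphs.

**Proposition 8** (Causal Form of the Lower Bounds). *The lower bounds of Theorems 1, 4, 5 and 6 remain true when the data are known to come from a nonstationary POLCM on one of two given graphs. The null graph has a t-separator of size $k$ between $\mathbf A$ and $\mathbf B$, and the alternative graph has none.*

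For Theorem 5, the construction uses the random edge coefficients that POLCMs allow within a domain.

## 5. Related Work

**Rank tests.** The closest work is Dong et al. (2026), which builds on Bartlett (1947). For a single population, Drton et al. (2008) compute moments of Wishart minors, and Sturma et al. (2024) test polynomial constraints with U-statistics. Statistic (3) is built from such unbiased estimators. Reiß and Winkelmann (2023) and Steck (2026) test the rank of a covariance that varies regularly in time. Mei et al. (2026) test the dimension of the linear span of many covariance matrices, which is a different hypothesis. To our knowledge, neither the thresholds nor the rate in Table 1 was known.

**Many small groups.** The asymptotic regime goes back to Neyman and Scott (1948). Vandermeulen and Scott (2019) find the group size that identifies a finite mixture, and that size grows with the number of components. Guo et al. (2023) identify fully observed causal graphs from two samples per environment, assuming that the mechanisms are drawn independently of one another. Here every domain may differ, the mechanisms may change together, and latent variables are allowed.

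**Techniques.** Theorem 2 rests on the moment formula for circular complex Gaussians (Reed, 1962). Our lower bounds use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai & Low, 2011). Example 1 exploits the non-uniqueness of symmetric determinantal representations of a plane curve (Helton & Vinnikov, 2007).

## 6. Conclusion

Three domain sizes govern conditional rank testing. Gaussian testing becomes possible at $3$ and polynomial at $2k+3$, while general testing becomes possible at $2k+4$. Beyond the last two thresholds, a weighted estimate of squared minors uses the optimal order of domains.

# Appendix

## A. Proofs

The lower bounds share three reductions.

**Priors.** Draw the $P_t$ independently from a prior on null laws or from a prior on alternative laws. A test as in Definition 1 forces the two resulting data distributions to have total variation distance at least $1/2$.

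**Padding.** It suffices to treat $p=q=m$, since we can append independent coordinates with a fixed law.

**Means.** A Gaussian sample is equivalent to its average together with $N-1$ orthonormal contrasts. The contrasts are i.i.d. $N(0,\Sigma)$ and independent of the average. Given $\Sigma$, draw the domain mean from $N(0,I-\Sigma/N)$. The average is then $N(0,I)$ for every $\Sigma$, so the experiment reduces to $N-1$ centered samples.

### A.1. Proof of Theorem 1

In Example 1 we have $\|H_i\|\le3$, so $0\prec\Sigma_i\preceq I$. For one centered sample,
$$\mathbb E\,e^{-s\|\mathbf A\|^2-s'\|\mathbf B\|^2}=\det\big(I+2\Sigma_i\operatorname{diag}(s,s,s',s')\big)^{-1/2}.$$
By (1), this does not depend on $i$.

In each domain, multiply $\mathbf A$ and $\mathbf B$ by independent Haar matrices from $O(2)$. This preserves the singular values of the cross-covariance. The mixture law of one centered sample is determined by the law of the two lengths, so it is the same for $i=0$ and $i=1$.

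The reduction for means now proves the theorem for $k=1$ and $\rho\le\sqrt2/8$. For larger $k$, append $k-1$ independent pairs with variances $1/2$ and covariance $1/4$. ∎

### A.2. Proof of Theorem 2

Since $1+\omega+\omega^2=1+\omega^2+\omega^4=0$, the vectors $Z$ and $Y$ are centered and
$$\mathbb EZZ^\top=0,\qquad\mathbb EYY^\top=0,\qquad\mathbb EZY^\top=C.$$
Only pairings of $Z$ with $Y$ survive in Wick's formula. Hence, for real $u,v$,
$$\mathbb E\big[(u^\top Z)^{2j}(v^\top Y)^{2j}\big]=(2j)!\,(u^\top Cv)^{2j}.$$

Average over independent standard Gaussian $u$ and $v$. The left side becomes $((2j-1)!!)^2\,\mathbb E\zeta^j$. Because $\mathbb Ee^{isu^\top Cv}=G(s^2)$, the right side becomes $(-1)^j((2j)!)^2a_j$. Thus $\mathbb E\zeta^j=(-4)^j(j!)^2a_j$. ∎

### A.3. Proof of Theorem 3

**Separation.** Under $\mathcal H_0$, (2) gives $\Psi(x_0)\le0$. Under $\mathcal H_1$, the sum in (2) is at least $(k+1)\frac{2k+1}{2k+2}=k+\frac12$. Since all $\sigma_i\le1$,
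$$\Psi(x_0)\ge\gamma:=\tfrac12(1+x_0)^{-p/2}.$$

**Continuation.** Substitute $x(z)=4z/(1-z)^2$ for $|z|<1$. For $0\le\sigma\le1$, both roots of $(1-z)^2+4\sigma^2z$ lie on the unit circle, so
$$|1+\sigma^2x(z)|\ge(1-|z|)^2/4.$$
Therefore $\Psi(x(z))=\sum_l b_lz^l$ is holomorphic in the disc and bounded by $c(1-|z|)^{-p-2}$. Cauchy's estimate gives $|b_l|\le c(l+1)^{p+2}$.

The point $z_0\in(0,1)$ with $x(z_0)=x_0$ satisfies $1-z_0=2/(1+\sqrt{1+x_0})\asymp\rho$. We can thus choose $J\le c\rho^{-1}\log(1/\rho)$ such that $\sum_{l>J}|b_l|z_0^l\le\gamma/4$ in every domain. Define
$$\hat\Psi=-\sum_{j=0}^J(2j+k)\,\hat a_j\sum_{l=j}^Jz_0^l\,[z^l]x(z)^j,$$
where $[z^l]$ extracts a coefficient. By Theorem 2, $\mathbb E\hat\Psi=\sum_{l\le J}b_lz_0^l$, which is within $\gamma/4$ of $\Psi(x_0)$.

**Variance.** The real and imaginary parts of $(Z,\bar Y)$ are independent $N(0,\Sigma/2)$. So $W=\|Z\|^2+\|Y\|^2$ is stochastically dominated by a $\operatorname{Gamma}(p+q,1)$ variable. Using $|\zeta|\le W^2/4$ and $(4j)!\le256^j(j!)^4$, we obtain
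$$\mathbb E\hat a_j^2\le\frac{\mathbb EW^{4j}}{256^j(j!)^4}\le\binom{p+q-1+4j}{4j}.$$
Cauchy's estimate on $|z|=1/2$ gives $|[z^l]x(z)^j|\le16^l$ for $j\le l$. Hence $\mathbb E\hat\Psi^2\le e^{cJ}$.

Reject when the average of $\hat\Psi$ over domains exceeds $\gamma/2$. By Chebyshev's inequality, $D\ge64e^{cJ}/\gamma^2$ suffices. ∎

### A.4. Proof of Theorem 4

We use two lemmas. The first turns matched moments into closeness of Gaussian mixtures.

Let $\varphi_\Sigma$ be the density of $\ell$ independent $N(0,\Sigma)$ vectors in $\mathbb R^{2m}$. Fix $\Sigma_*\succ0$, put $\Delta=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}-I$, and expand
$$\det(I-z\Delta\Delta')^{-\ell/2}=\sum_{j\ge0}K_j(\Delta,\Delta')z^j.$$
Each $K_j$ is homogeneous of degree $j$ in $\Delta$. Let $\partial_\Delta$ be the symmetric matrix with entries $\partial/\partial\Delta_{aa}$ on the diagonal and $\frac12\partial/\partial\Delta_{ab}$ off it.

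**Lemma 9** (Gaussian Moment Matching). *Let $\pi_0,\pi_1$ be priors on $\{\|\Delta\|\le\varepsilon\}$, where $\ell m\varepsilon^2\le1/2$. Suppose they give the same integral to $K_j(\cdot,\Delta')$ for all $j\le J$ and all $\Delta'$. Then their mixture densities satisfy*
$$\int\frac{(\bar\varphi_0-\bar\varphi_1)^2}{\varphi_{\Sigma_*}}\le8(\ell m\varepsilon^2)^{J+1}.$$
*Moreover, if $\ell<2m$, then $\det(\partial_\Delta)K_j=0$ for every $j$.*

*Proof.* A Gaussian integral gives $\int\varphi_\Sigma\varphi_{\Sigma'}/\varphi_{\Sigma_*}=\det(I-\Delta\Delta')^{-\ell/2}$. The left side of the bound therefore equals $\sum_{j>J}\iint K_j\,d(\pi_0-\pi_1)^{\otimes2}$. Comparison with $(1-z\varepsilon^2)^{-\ell m}$ gives $|K_j|\le(\ell m\varepsilon^2)^j$, and summing proves the bound.

For $\Delta'\succ0$, let $\Xi$ be Wishart with $\ell$ degrees of freedom and scale $\Delta'$. Then $K_j=\mathbb E[(\operatorname{tr}\Delta\Xi)^j]/(2^jj!)$. Applying $\det(\partial_\Delta)$ produces the factor $\det\Xi$, which vanishes when $\ell<2m$. The resulting identity is polynomial in $\Delta'$, so it holds for all symmetric $\Delta'$. ∎

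The second lemma bounds an average of a polynomial in terms of its values on singular matrices. Let $\mathbb B$ be the closed Frobenius unit ball of real $m\times m$ matrices $M$, and let $\partial_M=(\partial/\partial M_{ab})$. Define a measure on $\mathbb B$ by
$$d\nu=|\det M|\,(1-\|M\|_F^2)\,dM.$$

**Lemma 10** (Control by Singular Matrices). *There are constants $c,r$ such that every polynomial $g$ satisfies*
$$\Big|\int g\,d\nu\Big|\le c\sup_{M\in\mathbb B,\ \det M=0}|g(M)|+c\max_{|\beta|\le r}\ \sup_{\mathbb B}\big|\partial^\beta\det(\partial_M)^2g\big|.$$

*Proof.* Put $F=(1-\|M\|_F^2)_+^{m+1}$, which is $C^m$, and $\psi=\operatorname{sgn}(\det M)\,F$.

*Step 1: we compute $\det(\partial_M)\psi$.* Each monomial of a determinant involves distinct variables, so
$$\det(\partial_M)F=(-2)^m(m+1)!\,(1-\|M\|_F^2)_+\det M.$$
For $|I|=|I'|=s\ge1$, Cayley's identity (Caracciolo et al., 2013) states that
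$$\det(\partial_{I,I'})(\det M)^a=\pm\, a(a+1)\cdots(a+s-1)(\det M)^{a-1}\det M_{I^c,I'^c},$$
with a sign depending only on $I,I'$. By linearity and polynomial approximation, every smooth $\theta$ satisfies
$$\det(\partial_{I,I'})\,\theta(\det M)=\pm\det M_{I^c,I'^c}\;\big(x^{s-1}\theta(x)\big)^{(s)}\big|_{x=\det M}.$$

Take $\theta(x)=\theta_1(x/\eta)$, where $\theta_1$ is smooth and equals $\operatorname{sgn}$ outside $[-1,1]$. On $\mathbb B$, the right side is then $O(1/\eta)$ and is supported in $\{|\det M|\le\eta\}$. That set has volume $O(\eta)$ in $\mathbb B$. Indeed, the absolute determinant of a standard Gaussian matrix is a product of independent chi variables $\chi_1\cdots\chi_m$, where $\chi_1$ has bounded density and $\mathbb E\chi_j^{-1}<\infty$ for $j\ge2$.

Now apply Leibniz's rule:
$$\det(\partial_M)\big[\theta(\det M)F\big]=\sum_{|I|=|I'|}\pm\det(\partial_{I,I'})\theta(\det M)\cdot\det(\partial_{I^c,I'^c})F.$$
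The terms with $I\neq\emptyset$ stay bounded in $L^1$ as $\eta\to0$. Passing to a weakly convergent subsequence gives
$$\det(\partial_M)\psi=(-2)^m(m+1)!\,\nu+\xi,\tag{4}$$
where $\xi$ is a finite signed measure on the singular matrices in $\mathbb B$.

*Step 2: we write $\psi=\det(\partial_M)\Omega$.* For orthogonal $O$, the Fourier transform satisfies $\hat\psi(OQ)=\det(O)\hat\psi(Q)$. Every real singular $Q$ is fixed by a reflection, so $\hat\psi(Q)=0$. Thus the entire function $(Q_1,Q_2)\mapsto\hat\psi(Q_1Q_2)$, on $m\times k$ and $k\times m$ matrices, vanishes at real arguments and hence everywhere. So $\hat\psi$ vanishes on all complex singular matrices. As $\det$ is irreducible, $\hat\psi/\det$ is entire.

We use two facts from Hörmander (1990, Theorems 7.3.2 and 2.3.10).

- If $\psi$ has compact support, $P$ is a polynomial and $\hat\psi/P$ is entire, then $\psi=P(-i\partial)\Omega$ for a distribution $\Omega$ whose support has the same convex hull as that of $\psi$.
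- A distribution supported in a closed ball is bounded by a multiple of a $C^r$ norm on that ball, for some $r$.

Hence $\psi=\det(\partial_M)\Omega$ with $\Omega$ supported in $\mathbb B$. Pairing (4) with $g$ proves the lemma. ∎

*Proof of Theorem 4.* By the reduction for means, it suffices to treat $\ell=2m-1$ centered samples. Let $\mathcal K$ be the set of triples $(S,M,S')$ of $m\times m$ matrices of Frobenius norm at most one, with $S$ and $S'$ symmetric. Take $\Sigma_*=I/2$, $\varepsilon=(2\ell m)^{-1/2}$ and, for small $\delta>0$,
$$\Delta=\frac\varepsilon2\begin{pmatrix}S&\delta M\\\delta M^\top&S'\end{pmatrix}.$$
Then $\|\Delta\|\le\varepsilon$. In these coordinates, the equation $\det(\partial_\Delta)f=0$ becomes
$$\det(\partial_M)^2f=\delta^2\mathcal R_\delta f,\tag{5}$$
where $\mathcal R_\delta$ has order $2m$ and constant coefficients bounded uniformly for $\delta\le1$. This holds because each term of the determinant that uses a diagonal block has at most $2m-2$ factors from the off-diagonal blocks.

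Let $\mathcal F$ be the space of polynomial solutions of (5) of degree at most $J$. Let $\mathcal K_0,\mathcal K_1\subset\mathcal K$ be defined by $\det M=0$ and by $\sigma_m(M)\ge\delta$.

*Claim.* For a large constant $b$, every $J\ge2$ and $\delta=J^{-b}$, there are priors on $\mathcal K_0$ and $\mathcal K_1$ that agree on $\mathcal F$.

Suppose not. Separating the two convex sets of moment vectors gives a nonzero $f\in\mathcal F$ with $f\le0$ on $\mathcal K_0$ and $f\ge0$ on $\mathcal K_1$. Normalize it so that $\sup_{\mathcal K}|f|=1$. Markov's inequality on a convex body (Wilhelmsen, 1974) gives
$$\sup_{\mathcal K}|\partial^\beta f|\le(cJ^2)^{|\beta|}.\tag{6}$$

Every point of $\mathcal K$ is within $c\delta$ of $\mathcal K_1$: replace each singular value $\sigma$ of $M$ by $(1-\sqrt m\,\delta)\sigma+\delta$. Hence
$$f\ge-cJ^2\delta\ \text{ on }\mathcal K,\qquad |f|\le cJ^2\delta\ \text{ on }\mathcal K_0.$$
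For large $b$, it follows that $f$ attains the value $+1$. Fix $S,S'$ at such a point and put $g(M)=f(S,M,S')$.

By (6), $g\ge1/2$ on a ball of radius $\varrho\asymp J^{-2}$ that lies in $\mathbb B$ at distance at least $\varrho$ from the boundary. The integral of $|\det M|$ over any ball of radius $\varrho$ is at least $c\varrho^{m^2+m}$. To see this, rescale to the unit ball, where the top-degree part becomes $\varrho^m\det$, and use the equivalence of norms on polynomials of degree at most $m$. Therefore
$$\int g\,d\nu\ge c'J^{-2(m^2+m+1)}-cJ^2\delta.$$
On the other hand, Lemma 10 with (5) and (6) gives
$$\int g\,d\nu\le cJ^2\delta+c\,\delta^2J^{4m+2r}.$$
These bounds contradict each other for large $b$, which proves the claim.

On $\mathcal K_1$, the cross-covariance is $\varepsilon\delta M/4$ and has $\sigma_m\ge\varepsilon J^{-2b}/4$. We can therefore take $J\asymp\rho^{-1/(2b)}$. By Lemma 9, each $K_j(\cdot,\Delta')$ with $j\le J$ belongs to $\mathcal F$. The same lemma and Cauchy–Schwarz bound the total variation distance in one domain by $2^{-J/2}$. A successful test thus needs $D\ge2^{J/2-1}$. ∎

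### A.5. Proof of Theorem 5

**Lemma 11** (Matching below Twice the Degree). *Let $\mathcal U$ be an open subset either of the real $r\times r$ matrices or of the hyperplane in which the entries sum to one. Suppose $\mathcal U$ contains a matrix of rank $r-1$. Then there are finitely supported priors, one on the singular and one on the nonsingular matrices of $\mathcal U$, that agree on all polynomials of degree less than $2r$.*

*Proof.* Otherwise the two convex hulls of moment vectors are disjoint, and a hyperplane weakly separates them. This gives a nonzero polynomial $f$ of degree less than $2r$ that is nonpositive on the singular matrices of $\mathcal U$ and nonnegative on the others. By continuity, $f\ge0$ on $\mathcal U$ and $f=0$ on its singular matrices. In the hyperplane case, homogenize $f$ and replace $\mathcal U$ by the cone over it.

Near a matrix of rank $r-1$, the real singular matrices form a smooth hypersurface that is Zariski dense in the irreducible variety $\{\det=0\}$. Hence $f=\det\cdot f_1$. The determinant changes sign across this hypersurface and $f$ does not, so $f_1$ vanishes on it too. Thus $\det^2$ divides $f$, contradicting the degree bound. ∎

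*Proof of Theorem 5.* Let $\mathbf A$ and $\mathbf B$ each take values in $\{0,e_1/2,\dots,e_m/2\}$, with joint probability table $\Pi$ of size $r=k+2$. The joint support has diameter one, so the law belongs to $\mathcal M$.

In $\Pi$, add all other rows to the row of the value $0$, and do the same for the columns. The corner entry becomes one, and its Schur complement is $4C$. Hence $\operatorname{rank}\Pi=\operatorname{rank}C+1$.

Apply Lemma 11 in a small neighborhood of a positive table of rank $k+1$. The probability of any sequence of $N$ observations is a monomial of degree $N$ in $\Pi$. For $N\le2k+3$, the two priors therefore give identical data distributions, for every $D$. The alternative prior has finite support, so $\sigma_m(C)$ is bounded below on it by a positive constant. ∎

### A.6. Proof of Theorem 6

**Lower bound.** Apply Lemma 11 to all $m\times m$ matrices. Rescale the priors so that $\sigma_m(M)\ge1$ under the alternative, and use centered Gaussians with
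$$\Sigma=\begin{pmatrix}I/2&\rho M\\\rho M^\top&I/2\end{pmatrix}.$$
Let $\Sigma_*$ be an atom of the null prior. Then $\bar\varphi_0\ge c'\varphi_{\Sigma_*}$ and $\|\Delta\|\le c\rho$. If $N\rho^2$ is below a small constant, Lemma 9 with $\ell=N$ and $J=2m-1$ gives
$$\chi^2(\bar\varphi_1\,\|\,\bar\varphi_0)\le c(N\rho^2)^{2m}.$$
Total variation at least $1/2$ over $D$ domains requires $(1+\chi^2)^D\ge2$, so $D\ge c'(N\rho^2)^{-2m}$. For larger $N\rho^2$, the bound $D\ge1$ suffices.

**Estimators within a domain.** Let $\mathbf d$ be the vector of $m\times m$ minors of $C$. Put
$$\tau=\|\mathbf d\|^2\ge\prod_{i\le m}\sigma_i^2,\qquad v(C)=\frac1N\prod_{i\le k}\Big(\sigma_i^2+\frac1N\Big),$$
and write $v=v(C)$. We construct independent $U$, $U'$ and $w>0$, with $U'$ distributed as $U$, such that
$$\mathbb EU=\mathbf d,\qquad\mathbb E\|U-\mathbf d\|^2\le cv,\qquad\mathbb E(wv)^2\le c,\qquad\Pr(wv<1/c)\le0.01.\tag{7}$$

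*Case $N<8m$.* Here $v\asymp1$, and we take $w=1$. From $m+1$ samples, define
$$U_{I,I'}=\frac{\det[\mathbf 1,\mathbf A_I]\,\det[\mathbf 1,\mathbf B_{I'}]}{(m+1)!},$$
where the rows of each matrix are the samples. Expanding both determinants gives
$$\mathbb EU_{I,I'}=\det\begin{pmatrix}1&\mathbb E\mathbf B_{I'}^\top\\\mathbb E\mathbf A_I&\mathbb E\mathbf A_I\mathbf B_{I'}^\top\end{pmatrix}=\det C_{I,I'}.$$
The estimator is translation invariant and has degree at most two in each sample, so its second moment is bounded on $\mathcal M$. Two copies use $2k+4$ samples.

For Gaussian data, use instead $\det(\mathbf A_I)\det(\mathbf B_{I'})/m!$, computed from $m$ contrasts. Two copies then use $2k+3$ samples.

*Case $N\ge8m$.* Form $4m$ disjoint blocks of size $\lfloor N/(4m)\rfloor\ge2$, with unbiased sample cross-covariances $\hat C^{(a)}$. The errors $\eta_a=\sqrt N\|\hat C^{(a)}-C\|_F$ are independent and satisfy $\mathbb E\eta_a^2\le c$.

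Let $U_{I,I'}$ be the determinant whose $a$-th row is the $a$-th row of $\hat C^{(a)}_{I,I'}$, for $a\le m$. It is unbiased by independence. Expand it multilinearly around $C$, and apply Laplace expansion along the rows that carry errors. Every $s\times s$ minor of $C$ is at most $\sigma_1\cdots\sigma_s$ in absolute value, so
$$\mathbb E\|U-\mathbf d\|^2\le c\sum_{j=1}^mN^{-j}\sigma_1^2\cdots\sigma_{m-j}^2\le cv.$$

Construct $U'$ from the next $m$ blocks. Over the last $2m$ blocks, set $w=1/\max_av(\hat C^{(a)})$. Weyl's inequality gives
$$(2+2\eta_a^2)^{-k}\le v(\hat C^{(a)})/v\le(2+2\eta_a^2)^k.$$
Thus $(wv)^2\le\min_a(2+2\eta_a^2)^{2k}\le\prod_a(2+2\eta_a^2)$, which has bounded expectation. The last part of (7) follows from Markov's inequality for the $\eta_a^2$.

**Combining the domains.** Given the weights, the statistic (3) has mean $\mu=\sum_tw_t\tau_t$ and variance at most
$$c\sum_tw_t^2(\tau_tv_t+v_t^2).$$
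Under $\mathcal H_0$, every $\tau_t$ is zero, so $\mathbb E\Lambda^2\le cD$. Rejecting when $\Lambda>c_1\sqrt D$ therefore has level $1/4$ for a suitable constant $c_1$.

Under $\mathcal H_1$,
$$\frac{\tau_t}{v_t}\ge N\rho^2\Big(\frac{N\rho^2}{1+N\rho^2}\Big)^k\ge\lambda:=2^{-k}\min(1,N\rho^2)^m.$$
By (7) and Markov's inequality, with probability at least $0.9$ we have $\sum_t(w_tv_t)^2\le cD$, and $w_tv_t\ge1/c$ for at least half of the domains. On this event $\mu\ge c'\lambda D$. Also $\max_tw_tv_t\le c\sqrt D$, so the conditional variance is at most $c(\mu\sqrt D+D)$.

Once $\lambda\sqrt D$ exceeds a large constant, Chebyshev's inequality gives rejection with conditional probability at least $0.9$. Hence $D\ge c\lambda^{-2}$ suffices. ∎

### A.7. Proof of Corollary 7

Even when $\mathbf A$ and $\mathbf B$ overlap, $(\mathbf A,\mathbf B)/\sqrt2$ is a linear contraction of the observed vector. Its law is therefore in $\mathcal P$, and each rank query is an instance of Definition 1 with margin $\rho/2$.

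Split the domains into $c\log(2/\alpha)$ groups. Apply Theorem 3 or Theorem 6 to each group, and answer by majority vote. By Hoeffding's inequality and a union bound over the finitely many queries of the oracle run, all answers are correct with probability at least $1-\alpha$. ∎

### A.8. Proof of Proposition 8

**Gaussian constructions.** Let $\mathcal G_j$ have $j$ latent sources, each a parent of every observed variable, together with complete DAGs within $\mathbf A$ and within $\mathbf B$. Every nonsingular Gaussian law with $\operatorname{rank}C\le j$ arises on $\mathcal G_j$. Assign one latent source to each correlated canonical pair, as in Bach and Jordan (2005), and factor the two residual covariances by Cholesky decomposition.

All our Gaussian null laws thus arise on $\mathcal G_k$, and all our Gaussian alternatives arise on $\mathcal G_{k+1}$.

**The construction of Theorem 5.** Center the neighborhood at a table of rank $k+1$ that is a sum of $k+1$ strictly positive rank-one matrices. Nearby singular tables have nearby, hence positive, factorizations. In each null law, $\mathbf A$ and $\mathbf B$ are then independent given a class variable with $k+1$ values. For the alternative laws, $k+2$ classes suffice, namely the values of $\mathbf A$.

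It remains to realize a model with $j+1$ classes on a fixed graph with a t-separator of size $j$. A random vector $Y$ with values $y_0,\dots,y_s$ has the law of
$$y_0+\sum_{i=1}^s(y_i-y_{i-1})\,h_1\cdots h_i$$
for suitable independent Bernoulli variables $h_i$. So a latent chain with Bernoulli edge coefficients, started at a variable $L$, generates $L\,Y$.

Use one such chain, started at a constant, to generate the class indicators $L_1,\dots,L_j$. Form $L_0=1-\sum_{z\ge1}L_z$, with a separate copy for each of $\mathbf A$ and $\mathbf B$. Further independent chains generate $\mathbf A=\sum_zL_zY_z$, where $Y_z$ has the law of $\mathbf A$ in class $z$, and likewise $\mathbf B$. The additive noises are constants, which the model permits.

The set $\{L_1,\dots,L_j\}$ t-separates $\mathbf A$ from $\mathbf B$. In both constructions, the alternative graph has no separator of size $k$, because its laws have cross-covariance rank $k+1$. ∎

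## B. Limitations

For Gaussian data with $3\le N\le2k+2$, we show that $\log D_{\mathcal N}$ lies between $\rho^{-c}$ and $c'\rho^{-1}\log(1/\rho)$. We do not determine the exponent. The three-sample test establishes what is identifiable, but Theorem 4 shows that every test in this range is expensive when the margin is small.

Our guarantees assume the margin in every alternative domain and a common upper bound on the covariances. Dimensions are treated as fixed, and we do not optimize the dependence on them. The results are theoretical, and we report no experiments.
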